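\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pa}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\Der}{Der}

\title[Polynomial Residual Networks are Half Identifiable]{Polynomial Residual Networks are \\ Half Identifiable in the Worst Case}
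\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{Abstract.} We determine how large a fiber of the parametrization of a polynomial residual network can be. For unbiased networks of depth $L$ and width $d$ whose activation has no constant and no linear term, every fiber has dimension at most $Ld(d-1)/2$. For generic activations whose degree is large in terms of the width alone, the same bound holds without biases, and with biases no fiber exceeds half the dimension of the parameter space. Triangular weights attain both bounds up to an additive constant independent of the depth. Some hypothesis is needed: once the width exceeds the degree, biases or a linear term can cancel the skip connections and create fibers of bounded codimension. The main step is an isotropy property of the layer Jacobians, which we derive from the group $K_2$ of a polynomial ring.

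\section{Introduction}

Residual networks (ResNets) \cite{he} are built from blocks that add a nonlinear correction to their input. One proposed explanation for their success is that these skip connections remove degeneracies from the parametrization \cite{orhan}. A basic measure of degeneracy is the dimension of a fiber, that is, the number of parameters that can be varied without changing the network function.

Dahlgren, Marchetti and Kohn \cite{dmk} recently confirmed this picture at generic parameters. For broad classes of polynomial activations, they showed that the fibers are finite outside an explicit exceptional locus. Inside that locus, they found a fiber containing a circle for two layers of width two, and they left the general situation open. To our knowledge, the only available upper bound on the dimension of such fibers is the dimension of the locus itself. As the locus contains all parameters with a zero weight row, this leaves room for all but $d$ of the parameters to be redundant, where $d$ is the width.

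More is known without skip connections. The dimensions of all fibers of deep linear networks were computed in \cite{lr}, and the identifiable parameters of fully-connected networks with a generic polynomial activation of large degree were characterized in \cite{kmmm,ch}. For ResNets, exceptional fibers arise whenever a network is deeper than its target requires: the exact solutions of the learning problem then form such a fiber.

We show that, when genericity of the parameter is dropped, half of the parameters remain determined (Section~\ref{sec:redundancy}). More precisely, at depth $L$ every fiber has codimension at least $Ld(d+1)/2$. This holds for unbiased networks with any activation satisfying $\sigma(0)=\sigma'(0)=0$, with no restriction on degree, depth or width. It also holds, with or without biases, for generic activations whose degree exceeds a bound depending only on the width.

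We then show that one half cannot be improved (Section~\ref{sec:sharpness}). The bound is attained up to a constant independent of the depth, and it is attained exactly for monomial networks of width two. We also construct ResNets in which the skip connections cancel, so that all but a bounded number of parameters are redundant. This explains why the hypotheses above cannot simply be omitted.

The arguments of \cite{dmk} compare leading terms, and these cancel at the parameters that concern us. We study instead the Jacobians of the layers with respect to their inputs. For a monomial network computing the identity, they are unipotent matrices with product $I$. Such tuples carry a classical two-form \cite{goldman,amm}, which is known to come from algebraic $K$-theory \cite{fg}; this origin was used to construct isotropic subvarieties in \cite{dgg}. We observe that scaling the input forces the form to vanish on the tuples produced by a ResNet, which accounts for the factor one half.

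\section{Preliminaries}
\label{sec:preliminaries}

We use the model of \cite{dmk}. The activation is a real polynomial
\[
\sigma(z):=\sum_{j=0}^r a_jz^j,\qquad r\geq 2,\quad a_r\neq 0,
\]
which acts on vectors entry by entry. Weights and biases are taken in a field $\F\in\{\R,\C\}$.

\begin{definition}
A \textit{layer} of width $d$ is a pair $\lambda=(W,b)\in\F^{d\times d}\times\F^d$. It computes the map
\[
F_\lambda(y):=y+\sigma(Wy+b).
\]
If $w_i$ is the $i$th row of $W$, the affine function $p_i(y):=w_iy+b_i$ is its $i$th \textit{preactivation}. A \textit{parameter} of depth $L$ is a tuple $\pa=(\lambda_1,\ldots,\lambda_L)$ of layers. We put $f_0(x):=x$ and $f_l:=F_{\lambda_l}\circ f_{l-1}$, and call $\psi_L(\pa):=f_L$ the \textit{network function}.
\end{definition}

The parameter space $\Theta$ has dimension $L(d^2+d)$ in the \textit{biased} setting. In the \textit{unbiased} setting all biases are zero, and $\dim\Theta=Ld^2$. The \textit{fiber} over a polynomial map $f$ is $\psi_L^{-1}(f)$; it is called real or complex according to $\F$. A real fiber consists of the real points of a complex one, so upper bounds on dimensions pass from $\C$ to $\R$.

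The Jacobian of $F_\lambda$ with respect to its input is
\[
J_\lambda(y):=I+\diag\big(\sigma'(Wy+b)\big)\,W,
\]
and the Jacobian of the network function is
\begin{equation}
Jf_L(x)=J_{\lambda_L}(f_{L-1}(x))\cdots J_{\lambda_1}(f_0(x)).
\label{eq:chain}
\end{equation}
A polynomial map is \textit{dominant} if its coordinates are algebraically independent. In characteristic zero, this means that its Jacobian determinant is a nonzero polynomial.

\begin{definition}
A layer is \textit{triangular} if its weight matrix is strictly lower triangular, and a parameter is triangular if all its layers are. The number of free entries of a triangular layer is
\[
\nu:=\binom d2\ \text{ in the unbiased setting},\qquad \nu:=\binom{d+1}2\ \text{ in the biased setting}.
\]
\end{definition}

In both settings, $\dim\Theta-L\nu=L\binom{d+1}{2}\geq\frac12\dim\Theta$.

\section{Redundancy}
\label{sec:redundancy}

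Our two upper bounds say that no fiber has larger dimension than the space of triangular parameters. The first is our main result. It covers all activations of \cite[Thm.~3.3]{dmk}, and in particular all nonlinear monomials.

\begin{theorem}\label{thm:main}
Suppose $\sigma(0)=\sigma'(0)=0$. Then every complex fiber of the unbiased parametrization has dimension at most $L\binom d2$.
\end{theorem}

The second allows biases, at the price of a degree bound.

\begin{theorem}\label{thm:generic}
Let $r\geq 4d(d^2+d+1)$. If $(a_1,\ldots,a_r)$ lies in a suitable nonempty Zariski-open subset of $\R^r$, which does not depend on $L$, then every complex fiber has dimension at most $L\nu$. This holds in the biased and in the unbiased setting.
\end{theorem}

The following consequence is what we mean by half identifiability.

\begin{corollary}
In the situation of Theorem~\ref{thm:main} or~\ref{thm:generic}, any given parameter is determined, up to finitely many possibilities, by its network function and the values of $L\nu\leq\frac12\dim\Theta$ generic linear forms on $\Theta$.
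\end{corollary}

\begin{proof}
By Noether normalization, a generic linear map to $\C^{L\nu}$ is finite on a given variety of dimension at most $L\nu$.
\end{proof}

Theorem~\ref{thm:main} also says something about biased networks of small degree.

\begin{corollary}
Suppose $\sigma(0)=\sigma'(0)=0$. If an irreducible component of a complex biased fiber contains a parameter with zero biases, then its dimension is at most $\frac12\dim\Theta$.
\end{corollary}

\begin{proof}
Setting the $Ld$ biases to zero cuts out a nonempty subset of the component, of codimension at most $Ld$. This subset lies in an unbiased fiber, and $\binom d2+d=\binom{d+1}2$.
\end{proof}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof-main} and Theorem~\ref{thm:generic} in Section~\ref{sec:proof-generic}.

\subsection{Comparison with plain networks}

If the skip connections are removed, a zero weight matrix in the last layer makes all earlier layers irrelevant. Plain networks therefore have a fiber of codimension at most $d^2+d$, whatever the depth and the activation. If the skip connections are kept but $\sigma(z)=z$, an unbiased network is a product of the arbitrary matrices $I+W_l$. Every complex fiber over a linear map then has codimension at most $d^2$, and the exact values are given in \cite{lr}. By contrast, our theorems give codimension at least $L\binom{d+1}2$. Both the skip connections and the nonlinearity are thus needed for the worst-case codimension to grow with the depth.

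\subsection{Proof of the main theorem}
\label{sec:proof-main}

Under the hypotheses of Theorem~\ref{thm:main}, the differential of $\psi_L$ vanishes at the zero parameter, so the theorem does not come from a pointwise bound on its rank. We deduce it from the following statement about matrices.

\begin{theorem}\label{thm:matrices}
Let $k$ be a finitely generated field extension of $\C$. Let $U_1,\ldots,U_L\in\GL_d(k[t])$ be unipotent matrices with
\[
U_1(0)=\cdots=U_L(0)=I,\qquad U_L\cdots U_1=I,
\]
and let $E\subseteq k(t)$ be the field generated over $\C$ by their entries. Then $\trdeg_\C E\leq L\binom d2$.
\end{theorem}

The condition at $t=0$ is essential. Unipotent matrices depend on $d^2-d$ parameters, so without it the transcendence degree could be $L(d^2-d)-d^2$ or more.

We first show how Theorem~\ref{thm:matrices} implies Theorem~\ref{thm:main}. Let $s\geq2$ be the smallest index with $a_s\neq0$. A rescaling reduces the problem to a single fiber.

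\begin{lemma}\label{lem:degeneration}
Let $Z_0$ be the complex unbiased fiber over the identity map for the activation $a_sz^s$. Every complex unbiased fiber for $\sigma$ has dimension at most $\dim Z_0$.
\end{lemma}

\begin{proof}
For $\epsilon\in\C$, let $\psi^\epsilon$ be the unbiased parametrization with activation $\sigma_\epsilon(z):=\sum_{j\geq s}a_j\epsilon^{j-s}z^j$. For $\epsilon\neq0$ we have
\[
\epsilon^{-s}\big(\epsilon^sx+\sigma(\epsilon^sWx)\big)=x+\sigma_\epsilon(\epsilon^{s-1}Wx),
\]
and hence $\psi^\epsilon(\epsilon^{s-1}\pa)(x)=\epsilon^{-s}\psi_L(\pa)(\epsilon^sx)$. Consider the morphism $\Psi(\epsilon,\pa):=(\epsilon,\psi^\epsilon(\pa))$. For $\epsilon\neq0$, its local fiber dimension at $(\epsilon,\epsilon^{s-1}\pa)$ equals that of $\psi_L$ at $\pa$. Since $s\geq2$, these points tend to $(0,0)$ as $\epsilon\to0$, and the fiber of $\Psi$ through $(0,0)$ is $\{0\}\times Z_0$. The claim follows because local fiber dimension is upper semicontinuous on the source \cite[Thm.~13.1.3]{ega}.
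\end{proof}

The layers that remain are the power-linear maps of Dru\.zkowski \cite{druzkowski}. The unipotence of their Jacobians in the next proof is a standard observation from the study of the Jacobian conjecture \cite{bcw}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:degeneration}, we may assume $\sigma(z)=a_sz^s$ and bound the dimension of an irreducible component $Z$ of $Z_0$. Let $k$ be the function field of $Z$. The coordinate functions on $Z$ are the weights of a network over $k$ with $f_L(x)=x$.

By \eqref{eq:chain}, the polynomials $\det J_{\lambda_l}(f_{l-1}(x))\in k[x]$ have product $1$. They are therefore constant, and evaluation at the origin shows that each equals $1$. The map $f_{l-1}$ is dominant, since its Jacobian at the origin is $I$. Thus $\det J_{\lambda_l}(y)=1$ in $k[y]$. The entries of $N_l(y):=J_{\lambda_l}(y)-I$ are homogeneous of degree $s-1\geq1$. Rescaling $y$ gives $\det(I+\zeta N_l(y))=1$ for every $\zeta\in\C$, so $N_l(y)$ is nilpotent.

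Choose $v\in\C^d$ such that $wv\neq0$ for each of the finitely many nonzero weight rows $w$. The matrices
\[
U_l(t):=J_{\lambda_l}(f_{l-1}(tv))
\]
satisfy the hypotheses of Theorem~\ref{thm:matrices}. Let $E$ be the field generated by their entries.

We show by induction on $l$ that the entries of $W_l$ and of $f_l(tv)$ are algebraic over $E(t)$. The entries of $f_0(tv)=tv$ lie in $E(t)$. Suppose that those of $y:=f_{l-1}(tv)$ are algebraic, let $w$ be a nonzero row of $W_l$, and put $p:=wy$. Then $p=(wv)t+O(t^2)$ is nonzero. The corresponding row of $U_l-I$ is $sa_sp^{s-1}w$, and its product with $y$ is $sa_sp^s$. Hence $p$ is algebraic over $E(t)$, and so are the entries of $w$. The same then holds for $f_l(tv)=y+\sigma(W_ly)$.

The weights generate $k$, so $k(t)$ is algebraic over $E(t)$. We conclude that
\[
\dim Z+1=\trdeg_\C k(t)\leq\trdeg_\C E+1\leq L\tbinom d2+1.\qedhere
\]
\end{proof}

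We turn to Theorem~\ref{thm:matrices}, and begin by recalling what we need from $K$-theory \cite[Sec.~III.5]{weibel}. For a commutative ring $R$, let $\GL(R):=\bigcup_n\GL_n(R)$, and let $e_{ij}(\alpha)$ be the elementary matrix with off-diagonal entry $\alpha$ in position $(i,j)$. The \textit{Steinberg group} $\St(R)$ has generators $\mathsf x_{ij}(\alpha)$, for positive integers $i\neq j$ and $\alpha\in R$, and relations
\begin{equation}
\begin{aligned}
\mathsf x_{ij}(\alpha)\mathsf x_{ij}(\beta)&=\mathsf x_{ij}(\alpha+\beta),\\
[\mathsf x_{ij}(\alpha),\mathsf x_{jm}(\beta)]&=\mathsf x_{im}(\alpha\beta)&&(i\neq m),\\
[\mathsf x_{ij}(\alpha),\mathsf x_{nm}(\beta)]&=1&&(j\neq n,\ i\neq m).
\end{aligned}
\label{eq:steinberg}
\end{equation}
The group $K_2(R)$ is the kernel of the homomorphism $\St(R)\to\GL(R)$ given by $\mathsf x_{ij}(\alpha)\mapsto e_{ij}(\alpha)$. We use one classical fact; see \cite[Ex.~III.5.2.3]{weibel} or \cite[Sec.~6]{quillen}.

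\begin{theorem}[Homotopy invariance]\label{thm:k2}
For every field $k$, evaluation at $t=0$ induces an isomorphism $K_2(k[t])\to K_2(k)$.
\end{theorem}

Put $K:=k(t)$ and fix two $\C$-linear derivations $\partial,\partial'$ of $K$, applied to matrices entry by entry. For $g,h\in\GL(K)$, define
\[
c(g,h):=\tr\big(g^{-1}(\partial g)(\partial'h)h^{-1}\big).
\]
The antisymmetrization of $c$ in $\partial,\partial'$ is the usual building block of the two-form on character varieties \cite{amm}. Calculations close to the next lemma appear in \cite[Sec.~3]{mellit}.

By the product rule, both $c(gh,m)-c(h,m)$ and $c(g,hm)-c(g,h)$ are equal to $\tr\big(g^{-1}(\partial g)\,h(\partial'm)m^{-1}h^{-1}\big)$. So $c$ is a two-cocycle, and
\[
(g,\alpha)(h,\beta):=(gh,\ \alpha+\beta+c(g,h))
\]
is a group law on $\widehat G:=\GL(K)\times K$, in which the elements $(I,\alpha)$ are central. We have $c(g,h)=0$ in two cases:
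\begin{enumerate}
\item[(a)] one of $g,h$ has all its entries in $\C$;
\item[(b)] for some ordering of the indices, $g$ and $h$ are upper triangular, and one of them is unipotent.
\end{enumerate}
In case (b), $c(g,h)$ is the trace of a strictly triangular matrix.

\begin{lemma}\label{lem:lift}
Write a unipotent matrix $U\in\GL_d(K)$ as $gng^{-1}$, with $g\in\GL_d(K)$ and $n$ upper unitriangular. Then
\[
\widehat U:=(g,0)(n,0)(g,0)^{-1}\in\widehat G
\]
depends only on $U$.
\end{lemma}

\begin{proof}
Since the elements $(I,\alpha)$ are central, conjugation defines an action of $\GL(K)$ on $\widehat G$. It suffices to show that $h\in\GL_d(K)$ sends $(n,0)$ to $(n',0)$ whenever $n$ and $n':=hnh^{-1}$ are both upper unitriangular. If $h$ is a permutation matrix or is upper triangular, then (a) or (b) gives
\[
(h,0)(n,0)=(hn,0)=(n'h,0)=(n',0)(h,0).
\]
In general, take a Bruhat decomposition $h=h_1\pi h_2$, with $h_1,h_2$ upper triangular and $\pi$ a permutation matrix. The intermediate conjugates $h_2nh_2^{-1}$ and $\pi h_2nh_2^{-1}\pi^{-1}=h_1^{-1}n'h_1$ are upper unitriangular. The two special cases therefore apply to $h_2$, $\pi$ and $h_1$ in turn.
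\end{proof}

The next lemma is the only place where the variable $t$ plays a role.

\begin{lemma}\label{lem:product}
Under the hypotheses of Theorem~\ref{thm:matrices}, $\widehat U_L\cdots\widehat U_1=(I,0)$.
\end{lemma}

\begin{proof}
The elementary matrices occurring in any one relation of \eqref{eq:steinberg} are upper unitriangular for a common ordering of the indices. By (b), the map $n\mapsto(n,0)$ is a homomorphism on the group of such matrices. Hence there is a homomorphism
\[
\phi:\St(k[t])\to\widehat G,\qquad \mathsf x_{ij}(\alpha)\mapsto(e_{ij}(\alpha),0).
\]

Fix $l$, and choose a complete flag $(V_j)$ of $K^d$ with $(U_l-I)V_j\subseteq V_{j-1}$. The successive quotients of the $k[t]$-modules $V_j\cap k[t]^d$ are finitely generated and torsion-free of rank one, hence free. So $k[t]^d$ has a basis adapted to the flag. After scaling one basis vector by an element of $k$, we obtain $U_l=g_ln_lg_l^{-1}$ with $g_l\in\SL_d(k[t])$ and $n_l$ upper unitriangular over $k[t]$.

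By the Euclidean algorithm, $g_l$ is a product of elementary matrices over $k[t]$. Since $n_l(0)=I$, the matrix $n_l$ is a product of matrices $e_{ij}(\alpha)$ with $i<j$ and $\alpha(0)=0$. Let $\tilde g_l,\tilde n_l\in\St(k[t])$ be the corresponding words, and put $\tilde U_l:=\tilde g_l\tilde n_l\tilde g_l^{-1}$. Then $\phi(\tilde n_l)=(n_l,0)$ by (b), so $\phi(\tilde U_l)=\widehat U_l$. Moreover, evaluation at $t=0$ sends $\tilde n_l$, and therefore $\tilde U_l$, to $1\in\St(k)$.

The product $\tilde U_L\cdots\tilde U_1$ lies in $K_2(k[t])$, because $U_L\cdots U_1=I$, and its image in $K_2(k)$ is trivial. By Theorem~\ref{thm:k2}, the product itself is trivial. Applying $\phi$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrices}]
We evaluate the identity of Lemma~\ref{lem:product} using Jordan forms. Write $U_l=h_lC_lh_l^{-1}$, where $h_l\in\GL_d(K)$ and $C_l$ is a unipotent Jordan matrix. Put $P_0:=I$ and $P_l:=U_l\cdots U_1$. For $\partial$ in the $K$-vector space $\Der_\C(K)$ of derivations, define
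\[
X_l(\partial):=U_l^{-1}\partial U_l,\qquad Y_l(\partial):=(\partial P_{l-1})P_{l-1}^{-1}-(\partial h_l)h_l^{-1}.
\]

Given $\partial$ and $\partial'$, Lemma~\ref{lem:lift} and (a) yield $\widehat U_l\,(h_l,0)=(h_l,0)(C_l,0)=(h_lC_l,0)$. Thus $\widehat U_l=(U_l,-c(U_l,h_l))$. The second coordinate of $\widehat U_L\cdots\widehat U_1$ is then $\sum_l\big(c(U_l,P_{l-1})-c(U_l,h_l)\big)$, and Lemma~\ref{lem:product} becomes
\begin{equation}
\sum_{l=1}^L\tr\big(X_l(\partial)\,Y_l(\partial')\big)=0\qquad\text{for all }\partial,\partial'\in\Der_\C(K).
\label{eq:isotropy}
\end{equation}

Let $T_l:=\{U_l^{-1}AU_l-A:A\in K^{d\times d}\}$. Its orthogonal complement under the trace form is the space $\mathfrak z_l$ of matrices commuting with $U_l$. Hence $K^{d\times d}/\mathfrak z_l$ is dual to $T_l$. Since $\dim\mathfrak z_l\geq d$, we have $\dim T_l\leq d^2-d$. Differentiating $U_l=h_lC_lh_l^{-1}$ gives
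\begin{equation}
X_l(\partial)=U_l^{-1}A_lU_l-A_l\in T_l,\qquad A_l:=(\partial h_l)h_l^{-1}.
\label{eq:tangent}
\end{equation}
The $X_l$ and $Y_l$ therefore define $K$-linear maps
\[
X:\Der_\C(K)\to\bigoplus_l T_l,\qquad Y:\Der_\C(K)\to\bigoplus_l K^{d\times d}/\mathfrak z_l
\]
into dual spaces. Their images annihilate each other by \eqref{eq:isotropy}, so
\[
\rank X+\rank Y\leq L(d^2-d).
\]

We claim that $\ker Y\subseteq\ker X$. Let $Y(\partial)=0$, and suppose inductively that $\partial U_m=0$ for all $m<l$. Then $\partial P_{l-1}=0$, so $A_l=-Y_l(\partial)\in\mathfrak z_l$, and \eqref{eq:tangent} gives $\partial U_l=0$. This proves the claim. It follows that $\rank X\leq\rank Y$, and hence $\rank X\leq L\binom d2$.

Finally, $\ker X$ consists of the derivations that vanish on $E$. In characteristic zero, this gives $\rank X=\trdeg_\C K-\trdeg_EK=\trdeg_\C E$.
\end{proof}

\subsection{Proof for generic activations}
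\label{sec:proof-generic}

For generic activations of large degree, the Jacobian determinant alone restricts each layer enough. All layers in this subsection are complex. Write $\Delta_\lambda:=\det J_\lambda\in\C[y]$.

Introduce an indeterminate $z_p$ for each nonconstant affine function $p$ on $\C^d$, and set $z_p:=0$ for constant $p$. For a layer $\lambda=(W,b)$ with preactivations $p_1,\ldots,p_d$, define
\[
\Phi_\lambda:=\det\big(I+\diag(z_{p_1},\ldots,z_{p_d})\,W\big).
\]
This polynomial does not depend on $\sigma$ and has constant term $1$. Substituting $\sigma'(p)$ for each indeterminate $z_p$ turns it into $\Delta_\lambda$, since constant preactivations correspond to zero rows. The next lemma shows that the substitution loses no information. Its proof is an incidence count like that of \cite[Thm.~2.3]{kmmm}, applied to nonlinear relations.

\begin{lemma}\label{lem:separation}
Let $r\geq4d(d^2+d+1)$ and let $(a_1,\ldots,a_r)$ be generic. For all layers $\lambda,\mu$ and all $\zeta\in\C$, the equality $\Delta_\lambda=\zeta\Delta_\mu$ implies $\zeta=1$ and $\Phi_\lambda=\Phi_\mu$.
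\end{lemma}

\begin{proof}
Put $n:=2(d^2+d+1)$, so that $r\geq2dn$ and the triples $(\lambda,\mu,\zeta)$ form a space of dimension $n-1$. Let $B$ be the set of triples for which $Q:=\Phi_\lambda-\zeta\Phi_\mu$ is nonzero. It is constructible, as one sees by fixing which of the $2d$ preactivations are constant and which coincide.

Fix a triple in $B$, and let $q_1,\ldots,q_m$ be its distinct nonconstant preactivations, so $m\leq2d$. For generic points $y^1,\ldots,y^n\in\C^d$, the $mn\leq r$ numbers $q_i(y^j)$ are distinct. By interpolation, the linear map
\[
\C^r\to(\C^m)^n,\qquad(a_1,\ldots,a_r)\mapsto\big(\sigma'(q_i(y^j))\big)_{i,j}
\]
is surjective. Coefficients with $\Delta_\lambda=\zeta\Delta_\mu$ are mapped into $\{Q=0\}^n$, so they lie in a set of dimension at most $r-n$.

The subset of $B\times\C^r$ on which $\Delta_\lambda=\zeta\Delta_\mu$ thus has dimension at most $(n-1)+(r-n)<r$. Its projection lies in a proper subvariety of $\C^r$, which cannot contain $\R^r$. Outside this subvariety, $\Delta_\lambda=\zeta\Delta_\mu$ forces $Q=0$, and the constant term of $Q$ is $1-\zeta$.
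\end{proof}

\begin{lemma}\label{lem:count}
For every polynomial $\Phi$, the layers with $\Phi_\lambda=\Phi$ lie in finitely many affine subspaces of dimension at most $\nu$.
\end{lemma}

\begin{proof}
Group the nonzero rows of such a layer into classes according to their preactivation $p$. Let $w_p$ be the common weight row of a class and $\mathbf 1_p$ its indicator column vector. The identity $\det(I+AB)=\det(I+BA)$ gives
\[
\Phi=\det\Big(I+\sum_pz_p\mathbf 1_pw_p\Big)=\det\big(I+\diag(z_p)\,G\big),\qquad G_{pq}:=w_p\mathbf 1_q.
\]
The coefficient of $z_p$ is $G_{pp}$, and for $p\neq q$ that of $z_pz_q$ is $G_{pp}G_{qq}-G_{pq}G_{qp}$. Call a class \textit{free} if its indeterminate does not occur in $\Phi$. Then $G_{pp}=0$ for each free class, and $G_{pq}=0$ or $G_{qp}=0$ for each pair of distinct free classes.

There are finitely many choices for the classes, for the set of free classes, for the preactivations of the other classes, and for one vanishing entry per pair. Fix these choices, and let $m\leq d$ be the number of free classes. Their $md$ weights satisfy $m+\binom m2$ linear equations, which are independent because the vectors $\mathbf 1_q$ are. This leaves $\sum_{j=1}^m(d-j)\leq\binom d2$ degrees of freedom. In the biased setting, the biases add at most $d$ more.
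\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Choose $\sigma$ as in Lemma~\ref{lem:separation}. The case $\zeta=0$ shows that no $\Delta_\lambda$ is zero, so every network function is dominant. For a parameter in the fiber over $f$, equation \eqref{eq:chain} shows that $\Delta_{\lambda_l}(f_{l-1})$ divides $\det Jf$. The latter is a nonzero polynomial, and so has finitely many divisors up to scalars.

Fix $\lambda_1,\ldots,\lambda_{l-1}$. As $f_{l-1}$ is dominant, there are finitely many possibilities for $\Delta_{\lambda_l}$ up to scalars, and hence for $\Phi_{\lambda_l}$ by Lemma~\ref{lem:separation}. By Lemma~\ref{lem:count}, $\lambda_l$ lies in a set of dimension at most $\nu$. Inductively, the projection of the fiber to the first $l$ layers has dimension at most $l\nu$.
\end{proof}

\section{Sharpness}
\label{sec:sharpness}

We now construct large fibers. Some of the constructions need to undo a layer, which positivity can prevent over $\R$, for instance when $\sigma(z)=z^2$. We call $\F$ \textit{admissible} if $\F=\C$, or if $\F=\R$ and $\sigma$ is an odd function.

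\begin{theorem}\label{thm:sharp}
Let $\sigma$ be any activation of degree $r\geq2$, and put $C:=d\binom{d+r^{d-1}}{d}$.
\begin{enumerate}
\item For every $L$, some real fiber has dimension at least $L\nu-C$.
\item Let $\F$ be admissible, and assume $\sigma(0)=0$ in the unbiased setting. If $f$ is the function of a network of depth $L_0$ over $\F$, then for all large $L$ the fiber $\psi_L^{-1}(f)$ over $\F$ has dimension at least $(L-L_0)\nu-C$.
\end{enumerate}
\end{theorem}

Together with Section~\ref{sec:redundancy}, this determines the worst case up to a constant.

\begin{corollary}
Fix $d$ and $\sigma$ as in Theorem~\ref{thm:main} or~\ref{thm:generic}. As $L\to\infty$, the largest dimension of a real fiber is $L\nu-O(1)$. For each fixed $f$ as in Theorem~\ref{thm:sharp}(2), the fiber over $f$ also has dimension $L\nu-O(1)$.
\end{corollary}

The next theorem shows that neither biases nor a linear term can be allowed in Theorem~\ref{thm:main}, and that Theorem~\ref{thm:generic} requires $r\geq d$.

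\begin{theorem}\label{thm:collapse}
Let $d>r$ and let $\F$ be admissible. In the unbiased setting, assume $\sigma(0)=0$ and $\sigma'(0)\neq0$. Then for all large $L$ the fiber $\psi_L^{-1}(0)$ over $\F$ is nonempty, and its codimension is bounded independently of $L$.
\end{theorem}

For example, this applies to real biased networks with $\sigma(z)=z^3$ and $d\geq4$.

Both proofs use a supply of shears. Let $\mathcal R\subseteq\F[t]$ be the set of polynomials $\sigma(ut+\beta)$ with $u,\beta\in\F$, where $\beta=0$ in the unbiased setting. Let $\mathcal P$ be its linear span.

\begin{lemma}\label{lem:shears}
Let $\F$ be admissible, and assume $\sigma(0)=0$ in the unbiased setting. If $q\in\mathcal P$ and $w$ is a row vector whose $i$th entry is zero, then the shear $y\mapsto y+q(wy)e_i$ is the function of a network of some depth. If only the first $i-1$ entries of $w$ can be nonzero, this network can be chosen triangular.
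\end{lemma}

\begin{proof}
The activation has a root in $\F$, which is $0$ in the unbiased setting. A zero weight row with this root as its bias leaves a coordinate unchanged. Hence $0\in\mathcal R$, and for $q\in\mathcal R$ the shear is computed by a single layer, triangular in the stated case. These shears preserve $wy$, so composing them adds their polynomials. It remains to show that every element of $\mathcal P$ is a finite sum of elements of $\mathcal R$.

A linear functional on $\mathcal P$ that annihilates all first derivatives of the parametrization of $\mathcal R$ is constant on $\mathcal R$. It is then zero, since $0\in\mathcal R$. So these derivatives span $\mathcal P$, and the polynomial map that adds $\dim\mathcal P$ elements of $\mathcal R$ is a submersion at some point. If $\F=\C$, its image contains a nonempty Zariski-open set $O$, and $O+O=\mathcal P$. If $\F=\R$, then $\mathcal R=-\mathcal R$, so the finite sums form a subgroup of $\mathcal P$ with nonempty interior. This subgroup is all of $\mathcal P$.
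\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We use the classical fact that composing triangular maps does not make their degrees grow indefinitely. For a triangular parameter, $(f_l)_i-x_i$ is a sum of terms $\sigma(p)$, where $p$ is affine in the first $i-1$ coordinates of an earlier output. By induction on $i$, we get $\deg(f_l)_i\leq r^{i-1}$ for all $l$. The restriction $\chi_L$ of $\psi_L$ to the $L\nu$-dimensional space of triangular parameters thus takes values in a space of dimension $C$. The constant rank theorem, applied at a real point where the differential of $\chi_L$ has maximal rank, proves (1).

For (2), note that a triangular layer $(W,b)$ is inverted by applying the shears $y\mapsto y-\sigma(w_iy+b_i)e_i$ in the order $i=1,\ldots,d$. By Lemma~\ref{lem:shears}, the inverse of the function of a triangular network is again computed by a triangular network.

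Let $\rho\leq C$ be the largest rank of the differential of $\chi_n$, over all depths $n$ and all triangular parameters over $\F$. Take a parameter attaining it. Append triangular layers that invert its function, and then layers that compute the identity. For every large $n$, this gives a point of $\chi_n^{-1}(\mathrm{id})$. Composition with a polynomial automorphism is injective on tangent vectors, so varying only the original layers shows that the rank at this point is still $\rho$. By maximality the rank is constant nearby, and hence $\dim\chi_n^{-1}(\mathrm{id})\geq n\nu-C$. Take $n=L-L_0$ and append a fixed network for $f$.
\end{proof}

\begin{remark}
The constant $C$ is large, but a depth polynomial in the width suffices to come close to one half. Split the coordinates into $m$ blocks of equal size and use strictly block triangular weights. Each layer then has $\frac12(1-\frac1m)d^2$ free weights, and all outputs have degree at most $r^{m-1}$. The proof of (1) gives a real fiber of dimension at least
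\[
\tfrac12\big(1-\tfrac1m\big)Ld^2-d(d+1)^{r^{m-1}}.
\]
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Let $\mathcal S$ be the set of network functions of all depths over $\F$; it is closed under composition. The derivative of $\sigma(ut+\beta)$ with respect to $u$ at $u=0$ is $\sigma'(\beta)t$, so the hypotheses give $t\in\mathcal P$. By Lemma~\ref{lem:shears}, $\mathcal S$ contains all elementary matrices, and therefore $\SL_d(\F)$.

Since $\dim\mathcal P\leq r+1\leq d$, we can write
\[
-t=\sum_{i=1}^dv_i\,\sigma(u_it+\beta_i),
\]
with all $\beta_i=0$ in the unbiased setting. View $v\neq0$ as a row and $u,\beta$ as columns, and consider the layer $\lambda:=(uv,\beta)$. If $A\in\SL_d(\F)$ has first row $v$, then
\[
AF_\lambda(A^{-1}y)=y+A\sigma(uy_1+\beta)=\big(0,\ y_2+q_2(y_1),\ \ldots,\ y_d+q_d(y_1)\big)
\]
with $q_i\in\mathcal P$. Precomposing with the shears $y\mapsto y-q_i(y_1)e_i$ shows that $\mathcal S$ contains the projection $y\mapsto(0,y_2,\ldots,y_d)$. Conjugating by signed permutation matrices of determinant one, we can set any other coordinate to zero in the same way. The composition of these $d$ projections is the zero map, which is thus computed at some depth $L_0$. If this network occupies the last $L_0$ layers, the earlier layers are arbitrary. The fiber therefore has codimension at most $L_0(d^2+d)$.
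\end{proof}

\subsection{Networks of width two}

For monomial activations and $d=2$, the bound of Theorem~\ref{thm:main} is attained with no additive loss.

\begin{example}
Let $\sigma(z)=z^r$ and $L\geq2$. We use the matrices from the description of critical points in \cite[Sec.~4.1]{dmk}. For $\kappa\neq0$, put
\[
W_l:=\rho_l\begin{pmatrix}1&-\kappa^{-r}\\ \kappa&-\kappa^{1-r}\end{pmatrix},\qquad \ell(x):=x_1-\kappa^{-r}x_2.
\]
The $l$th layer adds $\rho_l^r\ell^r\,(1,\kappa^r)^\top$ to its input, which leaves $\ell$ unchanged. Hence
\[
f_L(x)=x+(\rho_1^r+\cdots+\rho_L^r)\,\ell(x)^r\begin{pmatrix}1\\ \kappa^r\end{pmatrix}.
\]
The weights determine $(\kappa,\rho_1,\ldots,\rho_L)$ unless all $\rho_l$ vanish. The equation $\sum_l\rho_l^r=0$ thus defines a family of dimension $L$ in the complex fiber over the identity, and also in the real fiber if $r$ is odd. By Theorem~\ref{thm:main}, these fibers have dimension exactly $L$, and no fiber is larger.

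Along this family, $W_1$ alone sweeps out a surface, although $\binom d2=1$. So a count of each layer given the earlier ones, as in Section~\ref{sec:proof-generic}, cannot prove Theorem~\ref{thm:main}.
\end{example}

\section{Conclusion}

Generic identifiability of polynomial ResNets extends to all parameters in a weakened form. For the activations of Theorems~\ref{thm:main} and~\ref{thm:generic}, the network function always fixes at least $Ld(d+1)/2$ degrees of freedom, and no larger multiple of the depth is possible. Without such hypotheses, the skip connections can cancel, and the worst-case codimension stays bounded as it does for plain networks.

We leave three questions open. First, the fibers of Theorem~\ref{thm:collapse} lie over a map that is not dominant. We do not know whether the bound $L\nu$ holds over every dominant map, for every activation and with biases. Second, the smallest degree bound for which Theorem~\ref{thm:generic} holds lies between $d$ and $4d(d^2+d+1)$, and we have not located it. Third, for $d\geq3$ we have determined the largest fiber dimension only up to an additive constant, and it would be interesting to know whether the largest components are always triangular in suitable coordinates.

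\section*{Provenance statement}

The proofs and the text were produced by Claude, an AI model. They have not been refereed or checked by computer. Results and ideas taken from earlier work are attributed where they are used.

\end{document}
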